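# Exact Approximation Thresholds for Finite Systems of Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite, possibly inconsistent system of monotone equilibrium problems is considered. The quality of an approximate solution is measured by an arbitrary norm that is invariant under linear isometries of the underlying Hilbert space. The best approximation ratio that can be guaranteed for this nonconvex problem with a dimension-free number of resolvent evaluations is determined exactly. It is the value of an explicit finite-dimensional problem, which is a semidefinite program for quadratic norms. For a fixed norm and a fixed number of equilibrium problems, this ratio is reached to within $\varepsilon$ with a number of evaluations polynomial in $1/\varepsilon$. Any smaller ratio requires a number of evaluations exponential in the dimension, and is NP-hard to achieve for explicitly given systems.

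## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, $I=\{1,\ldots,m\}$, and $(F_i)_{i\in I}$ are real-valued functions on $K^2$. We study the system of equilibrium problems

$$\text{find } x\in K \text{ such that } (\forall i\in I)(\forall y\in K)\;\; F_i(x,y)\ge 0, \tag{1.1}$$

where each $F_i$ satisfies the usual hypotheses [4, 8].

**Condition 1.1** The bifunction $F\colon K^2\to\mathbb R$ vanishes on the diagonal and, for all $x,y,z$ in $K$:

(i) $F(x,y)+F(y,x)\le0$.

(ii) $F(x,\cdot)$ is convex and lower semicontinuous.

(iii) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$.

Combettes and Hirstoaga [8] gave algorithms that solve (1.1) or project a reference point onto its solution set. For an inconsistent system, they proposed to solve instead a single problem built from Yosida approximations. This leaves open how good such a substitute is, and how good any computable one can be. Minimizing a measure of the errors directly, as in least squares or in expected residual minimization [7], is in general a nonconvex problem, and relaxations are adopted in [9] for that reason. Our purpose is to determine exactly how well these nonconvex problems can be solved.

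Set $n=2m$. We call $\xi=(p_1,\ldots,p_m,u_1,\ldots,u_m)\in\mathcal H^n$ a *state* of the system if

$$(\forall i\in I)\quad p_i\in K\quad\text{and}\quad(\forall y\in K)\;\;F_i(p_i,y)\ge\langle u_i\mid y-p_i\rangle, \tag{1.2}$$

and we denote the set of states by $\Gamma$. Thus $p_i$ is an equilibrium of $F_i$ after a linear perturbation $u_i$, and $x$ solves (1.1) if and only if $(x,\ldots,x,0,\ldots,0)\in\Gamma$. Place the reference point at the origin. A state is then a good approximate solution when the $u_i$ are small and the $p_i$ are close to each other and not far from $0$. These requirements may be combined by any *invariant norm*, that is, any norm which depends only on the scalar products between the components of $\xi$. Given two such norms $\Phi$ and $\Psi$ and a ratio $t$, the problem is to

$$\text{find }\xi\in\Gamma\text{ such that }\;\Psi(\xi)\le t\,\inf\Phi(\Gamma). \tag{1.3}$$

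For $\Phi=\Psi$ this is approximate minimization of $\Psi$. Two different norms express trade-offs between several criteria.

We show that the tractability of (1.3) is governed by the number

$$\alpha(\Phi,\Psi)=\max\Big\{\langle\phi\mid\zeta\rangle+\sum_{i\in I}\sqrt{-\sigma_i(\phi)\sigma_i(\omega)}\;\Big|\;\Phi(\zeta\oplus\omega)\le1,\;\Psi^\circ(\phi)\le1,\;(\forall i\in I)\;\sigma_i(\phi)\le0\le\sigma_i(\omega)\Big\}. \tag{1.4}$$

Here $\zeta,\omega,\phi$ range over $(\mathbb R^n)^n$, $\sigma_i(\xi)=2\langle p_i\mid u_i\rangle$, $\oplus$ is the componentwise orthogonal sum, and $\Psi^\circ$ is the dual norm. If $t>\alpha(\Phi,\Psi)$, then (1.3) is solved with a number of resolvent evaluations that depends neither on $\mathcal H$ nor on the bifunctions (Theorem 3.5). The same evaluations serve all norms within a given factor of the Hilbert norm. If $t<\alpha(\Phi,\Psi)$, then every randomized method needs exponentially many evaluations in the dimension (Theorem 4.2), and the problem is NP-hard (Theorem 4.4).

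Exact complexity results are available for one operator with a fixed point [14], and hardness results for nonmonotone variational inequalities appear in [1]. We know of no published result that identifies the optimal ratio in (1.3). The form of our answer, in which one convex relaxation is optimal for a whole class of problems, parallels Raghavendra's theorem on constraint satisfaction [15], although no conjecture on unique games is needed here.

Section 2 collects the notation and a duality lemma. The algorithm is built in section 3 and the lower bounds are proved in section 4. Section 5 expresses the threshold as a semidefinite program when the norms are quadratic. In section 6, we evaluate it in two examples related to the problems of [8].

## 2 Notation and preliminary results

### 2.1 Notation

Powers of $\mathcal H$ carry their usual Hilbert structure, and real matrices act on them by forming linear combinations of components. The Gram matrix of $\xi\in\mathcal H^n$ is $\mathsf G(\xi)=(\langle\xi_j\mid\xi_k\rangle)_{j,k}$, so that $\mathsf G(\zeta\oplus\omega)=\mathsf G(\zeta)+\mathsf G(\omega)$. The semidefinite order is $\preceq$. For a symmetric $n\times n$ matrix $M$, we write $M[\xi]=\langle\xi\mid M\xi\rangle=\operatorname{tr}(M\mathsf G(\xi))$. The projector onto a nonempty closed convex set $C$ is $P_C$.

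Let $\Sigma_i$ be the symmetric matrix such that $\sigma_i=\Sigma_i[\cdot]$. For $\nu\in\left]0,+\infty\right[^m$, set $\Delta_\nu=\operatorname{diag}(\nu)$ and

$$\Sigma_\nu=\sum_{i\in I}\nu_i\Sigma_i=\begin{pmatrix}0&\Delta_\nu\\ \Delta_\nu&0\end{pmatrix},\qquad E_\pm=\begin{pmatrix}\mathrm{Id}&\pm\mathrm{Id}\end{pmatrix}\in\mathbb R^{m\times n}. \tag{2.1}$$

The eigenvalues of $\Sigma_\nu$ are the numbers $\pm\nu_i$, and $\Sigma_\nu^{-1}=\sum_i\Sigma_i/\nu_i$. If $\xi\in\mathcal H^n$, $s=E_+\xi$, and $r=E_-\xi$, then

$$\xi=\frac{E_+^\top s+E_-^\top r}{2},\qquad\|\xi\|^2=\frac{\|s\|^2+\|r\|^2}{2},\qquad\sigma_i(\xi)=\frac{\|s_i\|^2-\|r_i\|^2}{2}. \tag{2.2}$$

### 2.2 Resolvents and states

**Lemma 2.1** [4], [8, Lemma 2.12] *Let $F$ satisfy Condition 1.1. For every $x\in\mathcal H$, there is a unique $p=J_Fx\in K$ such that $F(p,y)\ge\langle x-p\mid y-p\rangle$ for all $y\in K$. The resolvent $J_F$ is firmly nonexpansive, i.e., $2J_F-\mathrm{Id}$ is nonexpansive.*

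For $s\in\mathcal H^m$, set

$$\xi(s)=\big((J_{F_i}s_i)_{i\in I},(s_i-J_{F_i}s_i)_{i\in I}\big)\quad\text{and}\quad Rs=(2J_{F_i}s_i-s_i)_{i\in I}. \tag{2.3}$$

Then $E_+\xi(s)=s$ and $E_-\xi(s)=Rs$. By Lemma 2.1 and (2.2), $s\mapsto\xi(s)$ is a nonexpansive bijection from $\mathcal H^m$ onto $\Gamma$, and

$$(\forall(\xi,\xi')\in\Gamma^2)(\forall i\in I)\quad\sigma_i(\xi-\xi')\ge0. \tag{2.4}$$

Since $\|R0\|\le\|Rs\|+\|s\|\le2\|\xi(s)\|$, we also have

$$(\forall\xi\in\Gamma)\quad\|\xi(0)\|=\|R0\|/\sqrt2\le\sqrt2\,\|\xi\|. \tag{2.5}$$

### 2.3 Invariant norms

**Definition 2.2** *An* invariant norm *is a norm $\Psi$ on $(\ell^2)^n$ such that $\Psi(\xi)$ depends only on $G=\mathsf G(\xi)$. This value is also written $\Psi(G)$. For $\kappa\ge1$, $\mathcal N_\kappa$ is the class of invariant norms such that $\kappa^{-1}\|\cdot\|\le\Psi\le\kappa\|\cdot\|$.*

Finite-dimensional subspaces of $\mathcal H$ embed isometrically in $\ell^2$. Hence $\xi\mapsto\Psi(\mathsf G(\xi))$ is a norm on $\mathcal H^n$ for every $\mathcal H$.

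**Lemma 2.3** *Let $\Psi$ be an invariant norm. Then:*

(i) *$\Psi\in\mathcal N_\kappa$ for some $\kappa$.*

(ii) *For such a $\kappa$, if $0\preceq G\preceq G'$, then $\Psi(G)\le\Psi(G')\le\Psi(G)+\kappa\sqrt{\operatorname{tr}(G'-G)}$.*

(iii) *The dual norm $\Psi^\circ(\phi)=\sup\{\langle\phi\mid\xi\rangle\mid\xi\in\mathcal H^n,\ \Psi(\xi)\le1\}$ depends only on $\mathsf G(\phi)$, and not on $\mathcal H$. It belongs to $\mathcal N_\kappa$.*

*Proof.* (i): Every Gram matrix is realized in the finite-dimensional space $(\mathbb R^n)^n$. (ii): Take $\mathsf G(\zeta)=G$ and $\mathsf G(\omega)=G'-G$. The first inequality holds because $\zeta\oplus0$ is the midpoint of $\zeta\oplus\omega$ and $\zeta\oplus(-\omega)$. The second is the triangle inequality. (iii): Projecting the components of $\xi$ onto the span of those of $\phi$ preserves $\langle\phi\mid\xi\rangle$ and does not increase $\mathsf G(\xi)$. By (ii), the supremum can be computed within that span. The bounds follow by duality. ☐

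### 2.4 A duality lemma

A triple $(\zeta,\omega,\phi)$ of elements of $(\mathbb R^n)^n$ is *admissible* if $\sigma_i(\phi)\le0\le\sigma_i(\omega)$ for every $i\in I$. Its *value* $\Lambda(\zeta,\omega,\phi)$ is the quantity maximized in (1.4). The maximum is attained by compactness, and it is strictly positive. By homogeneity, every admissible triple satisfies

$$\Lambda(\zeta,\omega,\phi)\le\alpha(\Phi,\Psi)\,\Phi(\zeta\oplus\omega)\,\Psi^\circ(\phi). \tag{2.6}$$

Moreover, $\Lambda(\zeta,\omega,\phi)\le\|\phi\|(\|\zeta\|+\|\omega\|)$. Hence $\alpha(\Phi,\Psi)\le\sqrt2\kappa^2$ when $\Phi$ and $\Psi$ lie in $\mathcal N_\kappa$.

**Lemma 2.4** *Let $H\succ0$, $Y\succ0$, and $X\succeq0$ be $n\times n$ matrices, and suppose that $x_i=\operatorname{tr}(\Sigma_iX)>0$ for every $i\in I$. On the set of pairs $(S,\nu)$ such that $S\succeq0$, $\nu\in\left]0,+\infty\right[^m$, and $S+\Sigma_\nu\succ0$, define the convex function*

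$$f_Y(S,\nu)=\operatorname{tr}\big((S+\Sigma_\nu)^{-1}H\big)+\sum_{i\in I}\frac{x_i}{\nu_i}+\operatorname{tr}(SY). \tag{2.7}$$

*Then $f_Y$ attains its minimum and, for all invariant norms $\Phi$ and $\Psi$,*

$$\min f_Y\le2\alpha(\Phi,\Psi)\,\Phi(H+X)\,\Psi^\circ(Y). \tag{2.8}$$

*Proof.* On a sublevel set of $f_Y$, the quantities $S$, $(S+\Sigma_\nu)^{-1}$, and $1/\nu_i$ are bounded, and $\nu_i\le\|S\|$ because $S+\Sigma_\nu\succ0$. The sublevel sets are therefore compact, and a minimizer $(S,\nu)$ exists. Set $U=S+\Sigma_\nu$ and $Y'=U^{-1}HU^{-1}$. We may add a positive semidefinite matrix to $S$, rescale $S$, or vary $\nu_i$. The corresponding first-order conditions are

$$Y'\preceq Y,\qquad\operatorname{tr}(SY')=\operatorname{tr}(SY),\qquad\operatorname{tr}(\Sigma_iY')=-x_i/\nu_i^2. \tag{2.9}$$

Choose $\zeta$ and $\omega$ in $(\mathbb R^n)^n$ with Gram matrices $H$ and $X$, and set $\phi=U^{-1}\zeta$. Then $\mathsf G(\phi)=Y'$. By (2.9), the triple $(\zeta,\omega,\phi)$ is admissible, $\sqrt{-\sigma_i(\phi)\sigma_i(\omega)}=x_i/\nu_i$, and

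$$\langle\phi\mid\zeta\rangle=\operatorname{tr}(U^{-1}H)=\operatorname{tr}(UY')=\operatorname{tr}(SY)-\sum_{i\in I}x_i/\nu_i. \tag{2.10}$$

Thus $f_Y(S,\nu)=2\Lambda(\zeta,\omega,\phi)$. Since $\Psi^\circ(Y')\le\Psi^\circ(Y)$ by Lemma 2.3, the claim follows from (2.6). ☐

## 3 An algorithm that reaches the threshold

The method maintains a point $\zeta\in\mathcal H^n$, which need not be a state, and converts it into a finite list of states. Either some member of the list is good, or some member shows how to improve $\zeta$.

Fix $\kappa\ge1$ and $\tau\in\left]0,1\right]$. In this section, the constants implied by $O(\cdot)$ depend only on $m$ and $\kappa$, and $c$ denotes various absolute constants. If $\xi(0)=0$, this state solves (1.3). Otherwise, let $\gamma=\|\xi(0)\|$. Replacing $F_i$ by $\gamma^{-2}F_i(\gamma\,\cdot,\gamma\,\cdot)$ divides all states by $\gamma$, so we assume that $\|\xi(0)\|=1$. Set

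$$\Omega=4\kappa^4+4n,\qquad b=2\Omega+\kappa^2+3n,\qquad\delta=\tau/(b+1), \tag{3.1}$$

$$\Pi=\big\{(S,\nu)\;\big|\;\delta\,\mathrm{Id}\preceq S\preceq\delta^{-1}\mathrm{Id},\;\;S+\Sigma_\nu\succeq\delta\,\mathrm{Id},\;\;\min\nolimits_i\nu_i\ge\delta\big\}. \tag{3.2}$$

On $\Pi$ we have $\nu_i\le\delta^{-1}$. The set $\Pi$ is compact and convex, and it contains $(\mathrm{Id},(1/2,\ldots,1/2))$.

**Procedure 3.1** Given $\zeta\in\mathcal H^n$ and $\pi=(S,\nu)\in\Pi$, form the matrices

$$B_\pi=(2\Delta_\nu^{-1}+E_+S^{-1}E_+^\top)^{-1},\qquad C_\pi=-B_\pi E_+S^{-1}E_-^\top,\qquad D_\pi=2B_\pi\Delta_\nu^{-1}E_+, \tag{3.3}$$

and iterate $T_\pi\colon\mathcal H^m\to\mathcal H^m\colon s\mapsto C_\pi Rs+D_\pi\zeta$ from $0$.

**Lemma 3.2** *Suppose that $\|\zeta\|^2\le\Omega$. Then each $T_\pi$ has a unique fixed point $s_\pi$, and the states $\xi_\pi=\xi(s_\pi)$ have the following properties.*

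(i) $S^{-1}[\xi_\pi]+\sum_{i\in I}\sigma_i(\xi_\pi-\zeta)/\nu_i\le(S+\Sigma_\nu)^{-1}[\zeta]$.

(ii) *$\|\xi_\pi\|=O(\tau^{-5})$, and $\pi\mapsto\xi_\pi$ is Lipschitz continuous with constant $O(\tau^{-13})$.*

(iii) *There is a number $\beta=O(\tau^{-5})$, depending only on $(m,\kappa,\tau)$, for which $O(\tau^{-cm^2})$ resolvent evaluations produce a finite set $\mathcal L(\zeta)$ of states of norm at most $\beta$ such that $\xi(E_+\zeta)\in\mathcal L(\zeta)$ and*

$$(\forall\pi\in\Pi)(\exists\,\xi\in\mathcal L(\zeta))\quad\|\xi-\xi_\pi\|\le\tau\;\text{ and }\;\max_{i\in I}|\sigma_i(\xi-\zeta)-\sigma_i(\xi_\pi-\zeta)|\le\tau. \tag{3.4}$$

*Proof.* Set $U=S+\Sigma_\nu$. For an arbitrary $\xi\in\mathcal H^n$, set $\phi=S^{-1}\xi$ and $e=U\phi-\zeta$. Then $\xi-\zeta=e-\Sigma_\nu\phi$, whence

$$S^{-1}[\xi]+\Sigma_\nu^{-1}[\xi-\zeta]=U[\phi]-2\langle\phi\mid e\rangle+\Sigma_\nu^{-1}[e]=U^{-1}[\zeta]-U^{-1}[e]+\Sigma_\nu^{-1}[e]. \tag{3.5}$$

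Write $s=E_+\xi$ and $r=E_-\xi$. Since $E_+\Sigma_\nu=\Delta_\nu E_+$, the equation $E_+e=0$ reads $s+\Delta_\nu E_+S^{-1}\xi=E_+\zeta$. By (2.2), it is equivalent to $s=C_\pi r+D_\pi\zeta$, and it implies that $\Sigma_\nu^{-1}[e]\le0$. Consequently,

$$s=C_\pi r+D_\pi\zeta\quad\Rightarrow\quad S^{-1}[\xi]+\Sigma_\nu^{-1}[\xi-\zeta]\le U^{-1}[\zeta]. \tag{3.6}$$

Define $\|s\|_\nu^2=\sum_i\|s_i\|^2/\nu_i$, so that $\delta\|s\|^2\le\|s\|_\nu^2\le\delta^{-1}\|s\|^2$. Apply (3.6) with $0$ in place of $\zeta$ and with an arbitrary $r$. Since $S^{-1}[\xi]\ge\delta\|r\|^2/2\ge\delta^2\|r\|_\nu^2/2$, we obtain $\|C_\pi r\|_\nu^2\le(1-\delta^2)\|r\|_\nu^2$. The operator $R$ is nonexpansive for $\|\cdot\|_\nu$. Hence $T_\pi$ is a contraction for this norm, with constant $1-\delta^2/2$. It has a unique fixed point and, for all $s\in\mathcal H^m$ and $j\in\mathbb N$,

$$\|s-s_\pi\|\le2\delta^{-3}\|T_\pi s-s\|\quad\text{and}\quad\|T_\pi^j0-s_\pi\|\le\delta^{-1}(1-\delta^2/2)^j\|s_\pi\|. \tag{3.7}$$

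(i): Apply (3.6) to $\xi_\pi$.

(ii): Every matrix inverted in (3.3) dominates $\delta\,\mathrm{Id}$. Thus $C_\pi$ and $D_\pi$ have norm $O(\tau^{-2})$ and Lipschitz constant $O(\tau^{-5})$ on $\Pi$. Recall that $\|R0\|=\sqrt2$. The first estimate in (3.7) with $s=0$ gives $\|s_\pi\|=O(\tau^{-5})$. With $s=s_{\pi'}$, it gives

$$\|s_{\pi'}-s_\pi\|\le2\delta^{-3}\|(C_\pi-C_{\pi'})Rs_{\pi'}+(D_\pi-D_{\pi'})\zeta\|=O(\tau^{-13})\|\pi-\pi'\|. \tag{3.8}$$

The claims follow since $\xi(\cdot)$ is nonexpansive.

(iii): We have $|\sigma_i(\xi-\zeta)-\sigma_i(\xi'-\zeta)|\le\|\xi-\xi'\|\,\|\xi+\xi'-2\zeta\|$. By (ii), it suffices to approximate every $\xi_\pi$ to within a small multiple of $\tau^6$. Take a net in $\Pi$ whose mesh is a small multiple of $\tau^{19}$. As $\Pi$ has dimension $2m^2+2m$ and diameter $O(\tau^{-1})$, such a net can be chosen with $O(\tau^{-cm^2})$ points. Let $\mathcal L(\zeta)$ consist of $\xi(E_+\zeta)$ and of the states $\xi(T_\pi^j0)$ for $\pi$ in the net. By (3.7), some $j=O(\tau^{-3})$ gives the required accuracy. ☐

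The next result shows that one of the states $\xi_\pi$ is good when $\zeta$ satisfies (2.4) against all of them up to a prescribed slack.

**Proposition 3.3** *Let $\Phi$ and $\Psi$ be in $\mathcal N_\kappa$, let $\zeta\in\mathcal H^n$, and let $X\succeq0$. Set $x_i=\operatorname{tr}(\Sigma_iX)$. Suppose that $\operatorname{tr}(\mathsf G(\zeta)+X)\le\Omega$ and that*

$$(\forall i\in I)(\forall\pi\in\Pi)\quad x_i\ge\tau\quad\text{and}\quad\sigma_i(\xi_\pi-\zeta)\ge-x_i. \tag{3.9}$$

*Then $\Psi(\xi_\pi)\le\alpha(\Phi,\Psi)\,\Phi(\mathsf G(\zeta)+X)+O(\sqrt\tau)$ for some $\pi\in\Pi$.*

*Proof.* Let $B$ be the closed unit ball of $\Psi^\circ$ in $\mathcal H^n$, and set $\phi_\pi=P_B(\xi_\pi/\tau)$. For every $\phi\in B$, the projection inequality gives

$$\langle\phi-\phi_\pi\mid\xi_\pi\rangle\le\tau\langle\phi-\phi_\pi\mid\phi_\pi\rangle\le\tau\|\phi\|^2/4.$$

Taking the supremum over $\phi$, we get

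$$\Psi(\xi_\pi)\le\langle\phi_\pi\mid\xi_\pi\rangle+\tau\kappa^2/4. \tag{3.10}$$

Set $H=\mathsf G(\zeta)+\tau\,\mathrm{Id}$ and $Y(\pi)=\mathsf G(\phi_\pi)+\tau\,\mathrm{Id}$. The bifunction $(\pi,\pi')\mapsto f_{Y(\pi)}(\pi')-f_{Y(\pi)}(\pi)$ is continuous on $\Pi^2$ by Lemma 3.2(ii). It is convex in $\pi'$ and vanishes on the diagonal. By Ky Fan's inequality [10], a bifunction with these properties on a compact convex set has an equilibrium. Hence there exists $\pi=(S,\nu)\in\Pi$ which minimizes $f_Y$ over $\Pi$ for $Y=Y(\pi)$. For this $\pi$, Lemma 3.2(i) and (3.9) yield

$$2\langle\phi_\pi\mid\xi_\pi\rangle\le S^{-1}[\xi_\pi]+S[\phi_\pi]\le(S+\Sigma_\nu)^{-1}[\zeta]+\sum_{i\in I}\frac{x_i}{\nu_i}+S[\phi_\pi]\le f_Y(\pi). \tag{3.11}$$

Now let $(S',\nu')$ be the global minimizer of $f_Y$ given by Lemma 2.4. Comparison with $(\mathrm{Id},(1/2,\ldots,1/2))$ shows that

$$f_Y(S',\nu')\le2\operatorname{tr}H+2\operatorname{tr}X+\operatorname{tr}Y\le b.$$

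Therefore $\tau\operatorname{tr}S'\le b$ and $\tau/\nu_i'\le b$, which places $(S'+\tau\,\mathrm{Id},\nu')$ in $\Pi$. It follows from (2.8) that

$$f_Y(\pi)\le f_Y(S'+\tau\,\mathrm{Id},\nu')\le2\alpha(\Phi,\Psi)\,\Phi(H+X)\,\Psi^\circ(Y)+\tau\operatorname{tr}Y. \tag{3.12}$$

By Lemma 2.3, $\Phi(H+X)\le\Phi(\mathsf G(\zeta)+X)+\kappa\sqrt{n\tau}$ and $\Psi^\circ(Y)\le1+\kappa\sqrt{n\tau}$. The assertion follows from (3.10)–(3.12). ☐

It remains to produce a point $\zeta$ that satisfies (3.9). To this end, we enumerate guesses for the Gram matrix of a nearly optimal state. Take a $\tau/2$-net of $\{G\succeq0\mid\operatorname{tr}G\le4\kappa^4\}$ in the operator norm, with $O(\tau^{-cm^2})$ points, and let $\mathcal G$ be its translate by $(\tau/2)\,\mathrm{Id}$. For $G\in\mathcal G$, the set $C_G=\{\zeta\in\mathcal H^n\mid\mathsf G(\zeta)\preceq G\}$ is closed and convex, and $\|\zeta\|^2\le\Omega$ on it. For $i\in I$ and $\xi\in\Gamma$, define the affine function

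$$\ell_{i,\xi}\colon\zeta\mapsto\sigma_i(\xi-\zeta)+\operatorname{tr}\big(\Sigma_i(G-\mathsf G(\zeta))\big)=\sigma_i(\xi)-2\langle\Sigma_i\xi\mid\zeta\rangle+\operatorname{tr}(\Sigma_iG). \tag{3.13}$$

**Algorithm 3.4** Perform the following steps for every $G\in\mathcal G$, and return the union $\mathcal L$ of all the sets computed at Step 1.

Step 0. Set $k=0$ and $\zeta_0=0$.

Step 1. Compute $\mathcal L(\zeta_k)$.

Step 2. Stop if $k>16\beta^2\kappa^4/\tau^2$, or if $\ell_{i,\xi}(\zeta_k)\ge-2\tau$ for all $(i,\xi)\in I\times\mathcal L(\zeta_k)$.

Step 3. Take $(i,\xi)\in I\times\mathcal L(\zeta_k)$ such that $\ell_{i,\xi}(\zeta_k)<-2\tau$, and set $\zeta_{k+1}=P_{C_G}\big(\zeta_k-\tau\Sigma_i\xi/(2\beta^2)\big)$.

Step 4. Increase $k$ by one and return to Step 1.

**Theorem 3.5** *Let $\kappa\ge1$ and $\varepsilon\in\left]0,1\right]$. There exists $\tau$, depending only on $(m,\kappa,\varepsilon)$, with the following property. For every $\mathcal H$ and every system of $m$ bifunctions satisfying Condition 1.1, Algorithm 3.4 uses $O(\varepsilon^{-cm^2})$ evaluations of the resolvents $(J_{F_i})_{i\in I}$, and*

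$$(\forall(\Phi,\Psi)\in\mathcal N_\kappa^2)\quad\min\Psi(\mathcal L)\le\big(\alpha(\Phi,\Psi)+\varepsilon\big)\inf\Phi(\Gamma). \tag{3.14}$$

*Proof.* Fix $\Phi$ and $\Psi$, and set $\eta=\inf\Phi(\Gamma)$. By (2.5), $1/(\sqrt2\kappa)\le\eta\le\kappa$. Take $\zeta^*\in\Gamma$ such that $\Phi(\zeta^*)\le\eta+\tau$. Then $\|\zeta^*\|^2\le4\kappa^4$, and some $G\in\mathcal G$ satisfies

$$\mathsf G(\zeta^*)\preceq G\preceq\mathsf G(\zeta^*)+\tau\,\mathrm{Id}. \tag{3.15}$$

Consider the run with this $G$. We have $\zeta^*\in C_G$. The nonzero eigenvalues of $\Sigma_i$ are $1$ and $-1$, both simple, so (2.4) and (3.15) give $\ell_{i,\xi}(\zeta^*)\ge-\tau$ for all $(i,\xi)\in I\times\Gamma$. Whenever Step 3 is executed, we thus have $2\langle\Sigma_i\xi\mid\zeta_k-\zeta^*\rangle>\tau$ and $\|\Sigma_i\xi\|\le\beta$. Hence

$$\|\zeta_{k+1}-\zeta^*\|^2\le\|\zeta_k-\zeta^*\|^2-\frac{\tau^2}{4\beta^2}. \tag{3.16}$$

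It follows that $k$ never exceeds $16\beta^2\kappa^4/\tau^2$. The run therefore stops at a point $\zeta$ such that, with $X_0=G-\mathsf G(\zeta)\succeq0$,

$$(\forall i\in I)(\forall\xi\in\mathcal L(\zeta))\quad\sigma_i(\xi-\zeta)+\operatorname{tr}(\Sigma_iX_0)\ge-2\tau. \tag{3.17}$$

Set $X=X_0+(3\tau/2)E_+^\top E_+$, so that $x_i=\operatorname{tr}(\Sigma_iX)=\operatorname{tr}(\Sigma_iX_0)+3\tau$. For $\xi=\xi(E_+\zeta)$, (2.2) gives $\sigma_i(\xi-\zeta)\le0$. Hence (3.17) yields $x_i\ge\tau$. Together with (3.4), it also yields $\sigma_i(\xi_\pi-\zeta)\ge-x_i$ for every $\pi\in\Pi$. Finally, $\mathsf G(\zeta)+X\preceq\mathsf G(\zeta^*)+4\tau\,\mathrm{Id}$, and this matrix has trace at most $\Omega$.

We deduce from Proposition 3.3, (3.4), and Lemma 2.3(ii) that

$$\min\Psi(\mathcal L)\le\alpha(\Phi,\Psi)\,\eta+O(\sqrt\tau). \tag{3.18}$$

Since $\eta\ge1/(\sqrt2\kappa)$, (3.14) holds when $\tau$ is a sufficiently small multiple of $\varepsilon^2$. There are $O(\tau^{-cm^2})$ runs, each with $O(\tau^{-12})$ iterations, and the number of evaluations follows from Lemma 3.2(iii). ☐

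**Remark 3.6**

- Only Lemma 2.1 was used. The theorem therefore holds for any $m$ maximal monotone operators, with $\Gamma$ the product of their graphs.
- The inequalities $\ell_{i,\xi}(\zeta)\ge0$, $\xi\in\Gamma$, say that the Fitzpatrick function [11] of the $i$th graph is at most $\operatorname{tr}(\Sigma_iG)/2$ at the $i$th pair of components of $\zeta$. Algorithm 3.4 never evaluates this function. It follows the round-or-cut principle of combinatorial optimization [6], and it uses Gram matrices in the spirit of performance estimation [17].
- The bound is polynomial in $1/\varepsilon$ only for fixed $m$. We do not know whether the exponent can be made independent of $m$.

## 4 Lower bounds

Fix invariant norms $\Phi$ and $\Psi$ and a ratio $t\in\left]0,\alpha(\Phi,\Psi)\right[$. We show that (1.3) is at least as hard as locating a small value of an arbitrary Lipschitz function.

A pair $(p,u)$ with $\langle p\mid u\rangle\ge0$ is a limit of pairs for which this inequality is strict: take $(p+\lambda u,u+\lambda p)$ with $\lambda\downarrow0$, or $(\lambda e,\lambda e)$ with $e\ne0$ if $p=u=0$. The same is true for the opposite sign. By perturbing and rescaling a maximizer in (1.4), we thus find a triple with rational coordinates such that

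$$\Phi(\zeta\oplus\omega)\le1,\quad\Psi^\circ(\phi)\le1,\quad\Lambda(\zeta,\omega,\phi)>t,\quad(\forall i\in I)\;\;\sigma_i(\phi)<0<\sigma_i(\omega). \tag{4.1}$$

Denote the $i$th pairs of components of $\zeta$, $\omega$, and $\phi$ by $(\bar p_i,\bar u_i)$, $(g_i,h_i)$, and $(a_i,b_i)$. Choose rational numbers $c_i\in\big]0,\sqrt{-\sigma_i(\phi)\sigma_i(\omega)}\,\big]$ and $\theta\in\left]0,1\right[$ such that

$$\langle\phi\mid\zeta\rangle+\theta\sum_{i\in I}c_i>t. \tag{4.2}$$

For $x\ne0$ and $y$ in $\mathbb R^n$, the matrix $L(x,y)=(\langle x\mid y\rangle\mathrm{Id}+yx^\top-xy^\top)/\|x\|^2$ maps $x$ to $y$. Set $V_i=L(b_i,-a_i)^\top$ and $W_i=L(g_i,h_i)$. Their symmetric parts are $\mu_i\,\mathrm{Id}$ and $\mu_i'\,\mathrm{Id}$, where

$$\mu_i=-\frac{\sigma_i(\phi)}{2\|b_i\|^2},\qquad\mu_i'=\frac{\sigma_i(\omega)}{2\|g_i\|^2},\qquad\text{so that}\qquad\frac{c_i}{\|b_i\|\,\|g_i\|}\le2\sqrt{\mu_i\mu_i'}. \tag{4.3}$$

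Now let $d\ge1$ and let $K=\mathcal H=\mathbb R^n\times\mathbb R^{n\times d}$, with the Euclidean norm. Given a $1$-Lipschitz function $\chi\colon\mathbb R^d\to\mathbb R$, define

$$A_i\colon(v,w)\mapsto\bigg(\bar u_i+V_i(v-\bar p_i)+c_i\,\chi\Big(\frac{w^\top g_i}{\|g_i\|^2}\Big)\frac{b_i}{\|b_i\|^2},\;W_iw\bigg),\qquad F_i\colon(x,y)\mapsto\langle A_ix\mid y-x\rangle. \tag{4.4}$$

A *query* asks either for $J_{\gamma F_i}x$ or for the whole function $F_i(x,\cdot)$, where $i\in I$, $x\in\mathcal H$, and $\gamma>0$ are arbitrary.

**Lemma 4.1** *The operators in (4.4) are monotone and Lipschitz continuous, and the bifunctions satisfy Condition 1.1. Moreover:*

(i) *If $\chi(z)=0$ for some $z$ with $\|z\|\le1$, then $\inf\Phi(\Gamma)\le1$.*

(ii) *Let $\xi$ be a state, write $p_i=(v_i,w_i)$, and set $z_i(\xi)=w_i^\top g_i/\|g_i\|^2$. If $\chi(z_i(\xi))\ge\theta$ for every $i\in I$, then $\Psi(\xi)>t$.*

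(iii) *The answer to a query is determined by the value of $\chi$ at one point, which depends only on the query.*

*Proof.* Lipschitz continuity is clear. If $x-x'=(v,w)$, then (4.3) gives

$$\langle A_ix-A_ix'\mid x-x'\rangle\ge\mu_i\|v\|^2-2\sqrt{\mu_i\mu_i'}\,\|v\|\,\|w\|+\mu_i'\|w\|^2\ge0. \tag{4.5}$$

Condition 1.1 follows, and (1.2) reduces to $u_i=A_ip_i$.

(i): We have $A_i(\bar p_i,g_iz^\top)=(\bar u_i,h_iz^\top)$. These pairs form a state with Gram matrix $\mathsf G(\zeta)+\|z\|^2\mathsf G(\omega)\preceq\mathsf G(\zeta\oplus\omega)$.

(ii): Since $V_i^\top b_i=-a_i$, the terms in $v_i$ cancel in $\langle\phi\oplus0\mid\xi\rangle$. Thus (4.1) and (4.2) give

$$\Psi(\xi)\ge\langle\phi\oplus0\mid\xi\rangle=\langle\phi\mid\zeta\rangle+\sum_{i\in I}c_i\chi(z_i(\xi))>t. \tag{4.6}$$

(iii): This is clear for $F_i(x,\cdot)$. If $(v,w)=J_{\gamma F_i}(v_0,w_0)$, then $w=(\mathrm{Id}+\gamma W_i)^{-1}w_0$ does not depend on $\chi$. The component $v$ solves an invertible linear system in which $\chi$ enters only through its value at $w^\top g_i/\|g_i\|^2$. ☐

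**Theorem 4.2** *Let $\Phi$ and $\Psi$ be invariant norms and let $0<t<\alpha(\Phi,\Psi)$. There exists $\theta\in\left]0,1\right[$ with the following property. For every $d\ge1$ and every randomized algorithm that makes at most $N$ adaptive queries, there is a system on $K=\mathcal H=\mathbb R^{n(d+1)}$, defined by Lipschitz monotone operators, for which the algorithm solves (1.3) with probability at most $(N+m)\theta^d$.*

*Proof.* Draw $z$ uniformly from the unit ball of $\mathbb R^d$, and use (4.4) with $\chi_z=\min\{\|\cdot-z\|,\theta\}$. By Lemma 4.1(i), a solution to (1.3) must satisfy $\Psi\le t$.

Fix the random choices of the algorithm and run it on the system associated with the constant function $\chi=\theta$. Its queries determine at most $N$ points of $\mathbb R^d$ through Lemma 4.1(iii), and its output $\xi$ determines the $m$ points $z_i(\xi)$. None of these points depends on $z$. By comparing volumes, the probability that one of them lies within distance $\theta$ of $z$ is at most $(N+m)\theta^d$.

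Outside this event, $\chi_z=\theta$ at all these points. The run with $\chi_z$ then receives the same answers and returns the same $\xi$. By Lemma 4.1(ii), either $\xi$ is not a state or $\Psi(\xi)>t$. Averaging over the random choices of the algorithm, we find a value of $z$ with the stated property. ☐

For explicitly given systems we use the label cover problem. An instance consists of a bipartite graph with sides $\mathcal U,\mathcal V$ and edge set $\mathcal E$, two finite sets $\mathcal A,\mathcal B$, and a map $\psi_e\colon\mathcal A\to\mathcal B$ for each edge $e$. Labelings $a\colon\mathcal U\to\mathcal A$ and $b\colon\mathcal V\to\mathcal B$ satisfy the edge $e=(u,v)$ if $\psi_e(a(u))=b(v)$. The *value* of the instance is the largest fraction of edges that can be satisfied.

**Theorem 4.3** [3, 16] *For every $\lambda>0$, there is a polynomial-time map from Boolean formulas to label cover instances, in which all vertices of $\mathcal U$ have the same degree, that sends satisfiable formulas to instances of value $1$ and the others to instances of value at most $\lambda$.*

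Call a system *explicit* if $K=\mathcal H$ is a Euclidean space and $F_i(x,y)=\langle A_ix\mid y-x\rangle$, where $A_i$ is monotone and its coordinates are given by formulas built from rational constants, rational multiples, sums, and maxima.

**Theorem 4.4** *Let $\Phi$ and $\Psi$ be invariant norms and let $0<t<\alpha(\Phi,\Psi)$. There is a polynomial-time map from Boolean formulas to explicit systems such that $\inf\Phi(\Gamma)\le1$ if the formula is satisfiable, and $\Psi>t$ on $\Gamma$ otherwise. Consequently, solving (1.3) for explicit systems is NP-hard for every fixed ratio below $\alpha(\Phi,\Psi)$.*

*Proof.* Let $\Psi\in\mathcal N_\kappa$, and apply Theorem 4.3 with a number $\lambda$ such that $\sqrt\lambda\,\kappa t\le(1-\theta)\min_i\|g_i\|$. After taking disjoint copies of the instance, we may assume that $|\mathcal U|=q^2$ for an integer $q$. For $z=(z_u)_{u\in\mathcal U}\in\mathbb R^{\mathcal U\times\mathcal A}$, set

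$$h(z)=\frac{q}{|\mathcal E|}\sum_{v\in\mathcal V}\;\max_{b\in\mathcal B}\sum_{e=(u,v)\in\mathcal E}\max\big(\{0\}\cup\{z_{u,a}\mid\psi_e(a)=b\}\big). \tag{4.7}$$

Since the degrees in $\mathcal U$ are equal, $|h(z)-h(z')|\le q^{-1}\sum_u\|z_u-z_u'\|\le\|z-z'\|$. We use (4.4) with $\chi=1-h$. This system is explicit and can be written down in polynomial time.

Suppose that the instance has value $1$, and let $(a,b)$ satisfy every edge. Let $z$ have the entries $z_{u,a(u)}=1/q$ and zeros elsewhere. Then $\|z\|=1$ and $h(z)=1$, and Lemma 4.1(i) applies.

Suppose now that the value is at most $\lambda$. Fix $z$, and choose maximizing labels $b(v)$ in (4.7). For each edge with a nonzero contribution, select a label $a$ that attains the inner maximum. Let $y_{u,a}$ be the fraction of the edges at $u$ for which $a$ is selected, so that $\sum_ay_{u,a}\le1$. Giving each $u$ its most frequently selected label satisfies a fraction at least $q^{-2}\sum_u\max_ay_{u,a}$ of the edges. Hence

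$$h(z)=\frac1q\sum_{u,a}y_{u,a}z_{u,a}\le\frac{\|z\|}{q}\Big(\sum_u\max_ay_{u,a}\Big)^{1/2}\le\sqrt\lambda\,\|z\|. \tag{4.8}$$

If a state $\xi$ satisfied $\Psi(\xi)\le t$, we would have $\|z_i(\xi)\|\le\kappa t/\|g_i\|$, and therefore $\chi(z_i(\xi))\ge\theta$ for every $i$. This contradicts Lemma 4.1(ii).

Finally, consider a ratio $t_0<\alpha(\Phi,\Psi)$, and apply the above with $t\in\left]t_0,\alpha(\Phi,\Psi)\right[$. A solution $\xi$ for the ratio $t_0$ satisfies $\Psi(\xi)\le t_0$ if the formula is satisfiable, and $\Psi(\xi)>t$ otherwise. The fixed function $\Psi$ is coercive and, by Lemma 2.3(ii), uniformly continuous in the Gram matrix. These two cases can therefore be told apart from $\mathsf G(\xi)$ by means of a finite table. ☐

**Remark 4.5** The hidden ball in Theorem 4.2 is the classical hard instance of Lipschitz optimization [12]. Reductions from label cover to norm maximization are also well established; see for instance [5]. What is specific here is the embedding (4.4), which transfers these instances without loss in the ratio.

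## 5 Quadratic norms

**Proposition 5.1** *Let $\Phi=\sqrt{P[\cdot]}$ and $\Psi=\sqrt{Q[\cdot]}$, where $P\succ0$ and $Q\succ0$. Then $\alpha(\Phi,\Psi)$ is the infimum of the numbers $t>0$ for which there exist $\lambda$ and $\nu$ in $\left]0,+\infty\right[^m$ such that*

$$\Sigma_\lambda\preceq tP,\qquad(tP)^{-1}\preceq tQ^{-1}+\Sigma_\nu,\qquad(\forall i\in I)\;\;\lambda_i\nu_i\ge1. \tag{5.1}$$

*Proof.* We have $\Psi^\circ=\sqrt{Q^{-1}[\cdot]}$. If (5.1) holds, every admissible triple satisfies

$$2\Lambda(\zeta,\omega,\phi)\le tP[\zeta]+(tP)^{-1}[\phi]+\Sigma_\lambda[\omega]-\Sigma_\nu[\phi]\le t\big(P[\zeta]+P[\omega]+Q^{-1}[\phi]\big). \tag{5.2}$$

Hence $\alpha(\Phi,\Psi)\le t$.

Conversely, suppose that (5.1) has no solution for some $t>0$. The pairs $(tP-\Sigma_\lambda,\;tQ^{-1}+\Sigma_\nu-(tP)^{-1})$, with $\lambda_i\nu_i\ge1$ for all $i$, form a convex set which misses the open cone of positive definite pairs. Separation yields a nonzero pair of positive semidefinite matrices, say $(\mathsf G(\omega),\mathsf G(\phi))$, such that, for all these $(\lambda,\nu)$,

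$$tP[\omega]+tQ^{-1}[\phi]-(tP)^{-1}[\phi]\le\sum_{i\in I}\big(\lambda_i\sigma_i(\omega)-\nu_i\sigma_i(\phi)\big). \tag{5.3}$$

Letting $\lambda_i$ or $\nu_i$ tend to $+\infty$ shows that $\sigma_i(\phi)\le0\le\sigma_i(\omega)$. The infimum of the right-hand side is then $2\sum_i\sqrt{-\sigma_i(\phi)\sigma_i(\omega)}$. Set $\zeta=(tP)^{-1}\phi$ and $M=P[\zeta]+P[\omega]+Q^{-1}[\phi]>0$. Then (5.3) and (2.6) give $tM\le2\Lambda(\zeta,\omega,\phi)\le\alpha(\Phi,\Psi)M$. Thus $t\le\alpha(\Phi,\Psi)$. ☐

**Remark 5.2** By Schur complementation, (5.1) is a system of linear matrix inequalities in $(t,\lambda,\nu)$. Two inequalities coupled by $\lambda_i\nu_i\ge1$ also occur in gain-scheduled control of linear systems [2, 13], and that theory suggested the form of (5.1). For $P=Q=\mathrm{Id}$, the threshold is $\sqrt2$.

## 6 Best approximation and inconsistent problems

We illustrate (1.4) with two examples. The first is best approximation from the approximate equilibria of a single bifunction $F$.

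**Proposition 6.1** *Let $m=1$, let $\rho,\eta,\rho',\eta'$ be strictly positive, and set*

$$\Phi(p,u)=\max\{\|p\|/\rho,\|u\|/\eta\},\qquad\Psi(p,u)=\max\{\|p\|/\rho',\|u\|/\eta'\}. \tag{6.1}$$

*Then $\alpha(\Phi,\Psi)=\sqrt{(\rho/\rho')^2+(\eta/\eta')^2}$. This ratio is achieved by the state $(p,-p/\gamma)$, where $\gamma=\rho'/\eta'$ and $p=J_{\gamma F}0$.*

*Proof.* Let $t_0$ be the claimed value. For every $(z,v)\in\Gamma$, (2.4) gives

$$0\le-2\langle p-z\mid p+\gamma v\rangle=\|z\|^2+\gamma^2\|v\|^2-\|p\|^2-\|p-z+\gamma v\|^2. \tag{6.2}$$

Hence $\Psi(p,-p/\gamma)=\|p\|/\rho'\le t_0\Phi(z,v)$. One query thus achieves the ratio $t_0$, and Theorem 4.2 forces $\alpha(\Phi,\Psi)\le t_0$.

For the reverse inequality, set $a=\rho/(\rho't_0)$ and $b=\eta/(\eta't_0)$, so that $a^2+b^2=1$. The scalar triple

$$\zeta=(\rho a,-\eta b),\qquad\omega=(\rho b,\eta a),\qquad\phi=(a^2/\rho',-b^2/\eta')$$

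is feasible in (1.4). Its value is $t_0(a^4+b^4+2a^2b^2)=t_0$. ☐

**Remark 6.2** Let $m\ge2$ and consider the least-squares residual $r(x)=(m^{-1}\sum_i\|x-J_{F_i}x\|^2)^{1/2}$. With $s_i=p_i+u_i$, define the invariant norms

$$\Psi_{\rho,\eta}(\xi)=\max\Big\{\frac{\|s_1\|}{\rho},\;\frac1\eta\Big(\frac1m\sum_{i\in I}\|u_i\|^2\Big)^{1/2}\Big\}+\frac1\eta\sum_{i\in I}\|s_i-s_1\|. \tag{6.3}$$

Since $\mathrm{Id}-J_{F_i}$ is nonexpansive, every state satisfies $\max\{\|s_1\|/\rho,r(s_1)/\eta\}\le\Psi_{\rho,\eta}(\xi)$, with equality when the $s_i$ coincide. The same penalty device brings any invariant norm of $x$ and its residuals within the scope of (1.3).

Take unit vectors $(e_i)_{i\in I}$ in $\mathbb R^2$ with sum $0$, and set $g=\eta\rho/(\rho+2\eta)$ and $h=\sqrt{\eta^2-g^2}$. The triple whose $i$th pairs are

$$(-he_i,he_i),\qquad(\rho-g,g),\qquad(-e_i,e_i)/(2m\eta')$$

is feasible in (1.4) for $(\Psi_{\rho,\eta},\Psi_{\rho',\eta'})$, because $\sum_i\langle e_i\mid u_i-p_i\rangle=\sum_i\langle e_i\mid2u_i-(s_i-s_1)\rangle$. Its value is

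$$\frac{h+\sqrt{g(\rho-g)}}{\eta'}=\frac{\sqrt{\eta(\eta+\rho)}}{\eta'}.$$

Suppose then that some $z$ with $\|z\|\le\rho$ has $r(z)\le\eta$. Theorems 4.2 and 4.4 rule out any efficient guarantee below $\sqrt{\eta(\eta+\rho)}$ for the residual, whatever finite radius $\rho'$ is allowed.

This level is reached by the unique solution $x$ of $x+(\gamma/m)\sum_i(x-J_{F_i}x)=0$ with $\gamma=\rho/\eta$. Indeed, let $D=\|x-z\|$. Squaring and averaging the inequalities $\|2J_{F_i}x-x-z\|\le D+2\|z-J_{F_i}z\|$ gives

$$r(x)^2\le\frac{\langle x\mid z-x\rangle}{\gamma}+\eta D+\eta^2\le\frac{\rho^2-D^2}{2\gamma}+\eta D+\eta^2\le\eta(\eta+\rho). \tag{6.4}$$

When $0\in K$, this point solves the Yosida relaxation of [8, section 6] with unit indices and $F_0(x,y)=(m/\gamma)\langle x\mid y-x\rangle$. In this example, that relaxation therefore meets the threshold.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

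[2] P. Apkarian and P. Gahinet, A convex characterization of gain-scheduled $H_\infty$ controllers, *IEEE Trans. Automat. Control,* **40**, 853–864, 1995.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM,* **45**, 501–555, 1998.

[4] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student,* **63**, 123–145, 1994.

[5] J. Briët, O. Regev, and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.,* **13**, art. 15, 2017.

[6] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in *Proc. 11th ACM-SIAM Symp. Discrete Algorithms,* 106–115, 2000.

[7] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.,* **30**, 1022–1038, 2005.

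[8] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.,* **6**, 117–136, 2005.

[9] P. L. Combettes and Z. C. Woodstock, A variational inequality model for the construction of signals from inconsistent nonlinear equations, *SIAM J. Imaging Sci.,* **15**, 84–109, 2022.

[10] K. Fan, A minimax inequality and applications, in *Inequalities III* (O. Shisha, ed.), 103–113, Academic Press, New York, 1972.

[11] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.,* **20**, 59–65, 1988.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization,* Wiley, New York, 1983.

[13] A. Packard, Gain scheduling via linear fractional transformations, *Systems Control Lett.,* **22**, 79–92, 1994.

[14] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in *Proc. 39th Int. Conf. Machine Learning,* 2022.

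[15] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in *Proc. 40th ACM Symp. Theory of Computing,* 245–254, 2008.

[16] R. Raz, A parallel repetition theorem, *SIAM J. Comput.,* **27**, 763–803, 1998.

[17] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, Operator splitting performance estimation: Tight contraction factors and optimal parameter selection, *SIAM J. Optim.,* **30**, 2251–2271, 2020.
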